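# Optimal Regret for Bandits with Monotone Learning Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

We study stochastic multi-armed bandit algorithms that never get worse: on every instance and after every history, the expected reward of the next round is at least that of the current one. Such *monotone* update rules go back to the theory of learning automata, but the known ones obtain logarithmic regret only when tuned with the unknown gaps. We give a monotone algorithm that needs neither the gaps nor the horizon.

On every instance, its regret is at most $(1+o(1))\sum_{i:\Delta_i>0}\Delta_i\log T/\mathrm{kl}(\mu_i,\mu_*)$, where $T$ is the number of rounds, $\mu_i$ and $\Delta_i$ are the mean and gap of arm $i$, and $\mu_*$ is the best mean. For Bernoulli rewards this matches the Lai–Robbins lower bound, including the constant. With $K$ arms, its worst-case regret is $O(\sqrt{KT\log(K\log T)})$.

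We also prove that every monotone algorithm has worst-case regret $\Omega(\sqrt{KT\log\log T})$ for infinitely many $T$. Thus, asymptotically, monotonicity is free on each fixed Bernoulli instance and costs exactly a factor of order $\sqrt{\log\log T}$ in the worst case.

## 1 Introduction

One expects a learner with more experience to perform better. In supervised learning, Devroye et al. (1996) and Viering et al. (2019) asked whether this can be guaranteed, and Pestov (2022) and Bousquet et al. (2022) showed that for classification it can. The same requirement arises in Multi-armed Bandits (MAB) whenever rounds correspond to people: a patient or a customer should not expect to be worse off for arriving later. It is a central design criterion for learning automata, where it is called *absolute expediency* (Lakshmivarahan and Thathachar, 1973; Narendra and Thathachar, 1989). A Bayesian version is a standing assumption in models of competing bandit algorithms (Mansour et al., 2018).

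Without this requirement, the optimal regret is known. On a Bernoulli instance it grows as $C(\mu)\log T$, where $C(\mu)=\sum_{i:\Delta_i>0}\Delta_i/\mathrm{kl}(\mu_i,\mu_*)$ (Lai and Robbins, 1985). In the worst case it is of order $\sqrt{KT}$ (Audibert and Bubeck, 2009), and one algorithm attains both rates (Garivier et al., 2022). However, low regret requires returning to arms that look bad, which can make the learning curve drop. For example, on two arms with deterministic rewards $1$ and $0$, the expected reward of UCB1 falls from $1$ to $0$ infinitely often. This leads to the following question:

> ***Can a bandit algorithm be monotone on every instance and still have optimal regret, without knowing the gaps or the horizon?***

Earlier work gives partial answers. The linear reward–inaction scheme (Shapiro and Narendra, 1969) is monotone, but may converge to a wrong arm unless its steps decrease suitably (Lamberton et al., 2004). The computation in Lemma 3.1 shows that SAMBA (Denisov and Walton, 2020) and LB-Prod (Zimmert and Marinov, 2024) are also monotone. SAMBA has logarithmic regret if its step size is below a threshold set by the smallest gap $\Delta_{\min}$, and a variant that does not use this gap has polylogarithmic regret. LB-Prod has regret $O(\sqrt{KT\log T})$ when tuned to the horizon. To our knowledge, no monotone algorithm was known to have logarithmic regret on all instances.

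**Table 1:** Regret guarantees for stochastic MAB. Worst-case bounds omit constants.

| Algorithm | Monotone | Fixed instance | Worst case |
|---|---|---|---|
| Garivier et al. (2022) | not guaranteed | $(1+o(1))C(\mu)\log T$ | $\sqrt{KT}$ |
| Lamberton et al. (2004), $K=2$ | yes | $o(T)$ | – |
| Denisov and Walton (2020) | yes | $O(\log T)$ given $\Delta_{\min}$, else $\mathrm{polylog}\,T$ | – |
| LB-Prod (Zimmert and Marinov, 2024) | yes | – | $\sqrt{KT\log T}$ given $T$ |
| **This paper** | yes | $(1+o(1))C(\mu)\log T$ | $\sqrt{KT\log(K\log T)}$ |
| *Lower bound:* Lai and Robbins (1985) | either | $(1-o(1))C(\mu)\log T$ | |
| *Lower bound:* **this paper** | yes | | $\sqrt{KT\log\log T}$ infinitely often |

**Our contributions.** We answer the question for both notions of regret, using a single monotone algorithm.

- On each instance it attains the Lai–Robbins constant (Theorem 4.1).
- In the worst case its regret is $O(\sqrt{KT\log(K\log T)})$ (Theorem 5.1).
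- No monotone algorithm avoids the iterated logarithm (Theorem 5.2).

Our update resembles the treatment of eliminated arms in the delayed best-of-both-worlds algorithm of Schlisselberg et al. (2025), which builds on Auer and Chiang (2016). There, an arm is eliminated only after a wide margin opens between confidence intervals. The margin yields an estimate $\tilde\Delta_i\le\Delta_i$ of the right order. The arm is then kept alive, and its probability is halved or doubled according to fresh importance-weighted samples, in phases of about $1/\tilde\Delta_i^2$ pulls. So the confidence intervals set the *pace* of change, while fresh samples set its *direction*.

That algorithm is monotone in a rough sense: with high probability, arms leave in the order of their gaps, up to a constant factor. We need an exact inequality, for arbitrarily small gaps and even when the intervals are wrong. Our update has a similar division of roles, for every pair of arms in every round. An incorrect interval can then affect the regret, but cannot affect monotonicity.

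### 1.1 Additional Related work

**Learning automata and gradient bandits.** The monotonicity of updates such as (1) below is classical, and our contribution lies in the choice of weights and the regret analysis. Weights quadratic in the probabilities appear in SAMBA and LB-Prod. Other variants improve the regret by adding a penalty or a bias (Gadat et al., 2018; Zimmert and Marinov, 2024), which takes them outside the form (1). Baudry et al. (2025) show that for softmax gradient bandits, too, logarithmic regret depends on a step size matched to the gap.

**Per-round guarantees.** Thompson sampling improves with time on average over its own product prior (Sellke and Slivkins, 2021). Liu et al. (2024) bound the per-round regret by a decreasing function, with high probability. Neither statement implies monotonicity on a given instance.

**Tools from classical bandits.** Our intervals are those of kl-UCB (Garivier and Cappé, 2011), with the $\log(t/n)$ exploration rate of Lai (1987) and Audibert and Bubeck (2009). Controlling the inverse probability of the best arm is familiar from Thompson sampling (Agrawal and Goyal, 2013) and from the gradient methods above. Our lower bound is in the spirit of Farrell's (1964) bound for sequential tests.

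## 2 Settings

There are $K\ge2$ arms. An instance assigns to each arm $i$ a distribution on $[0,1]$ with mean $\mu_i$. In round $t=1,2,\dots$, the algorithm maps the observed history to a distribution $p_t$, draws $a_t\sim p_t$, and receives a fresh sample $X_t$ from arm $a_t$. It is not given a horizon. Let $\mathcal F_t$ be the history of the first $t$ rounds and $\mathbb E_t[\cdot]=\mathbb E[\cdot\mid\mathcal F_{t-1}]$.

Fix an optimal arm, denoted $*$, and let $\Delta_i=\mu_*-\mu_i$. The regret is
$$\mathcal R_T=\mathbb E\sum_{t=1}^T\sum_i p_t(i)\Delta_i .$$

**Definition 2.1.** An algorithm is *monotone* if, for every instance and every $t$, almost surely
$$\mathbb E_t\langle p_{t+1},\mu\rangle\ge\langle p_t,\mu\rangle .$$

This is the non-strict form of absolute expediency. It implies that the learning curve $t\mapsto\mathbb E[X_t]$ is non-decreasing on every instance, and hence under every prior.

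**Additional notation.** We write $\mathrm{kl}$ for the Bernoulli relative entropy and $\Delta_{\min}$ for the smallest positive gap. Logarithms are natural, and $O(\cdot)$ hides absolute constants in our theorems and proofs. When $t$ is clear we omit it, writing for example $p_i$ for $p_t(i)$.

**Notation for the algorithm.** Let $n_i(t)$ be the number of pulls of arm $i$ before round $t$, and $\hat\mu_i$ their average reward. Set
$$L_t=1+\log t,\qquad x_t=KL_t^4,\qquad \beta_t(n)=\log\frac{t\,x_t^3}{n},\qquad B_t=\beta_t(1).$$
The confidence interval of arm $i$ is
$$[\mathrm{lcb}_i,\mathrm{ucb}_i]=\{m\in[0,1]:\ n_i\,\mathrm{kl}(\hat\mu_i,m)\le\beta_t(n_i)\},$$
or $[0,1]$ if $n_i=0$. Its length is $\mathrm{width}_i$. By Pinsker's inequality, $\mathrm{width}_i\le\sqrt{2\beta_t(n_i)/n_i}$.

## 3 Algorithm

Algorithm 1 never recomputes its distribution from the data. It only lets pairs of arms exchange probability, by an amount proportional to the difference of their reward estimates in the current round.

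> **Algorithm 1: Certified Exchange**
>
> Start with $p_1(i)=1/K$ for all $i$. For $t=1,2,\dots$:
>
> 1. For all $i,j$, compute $\tilde\Delta_{ij}=\max\{0,\ \mathrm{lcb}_i-\mathrm{ucb}_j\}$.
> 2. For every pair with $\tilde\Delta_{ij}>0$, set
> $$g_{ij}=g_{ji}=\tfrac16\,\tilde\Delta_{ij}\,p_i\,p_j\min\{p_i,\ x_tp_j\}.$$
> Set all other $g_{ij}$ to zero.
> 3. Draw $a_t\sim p_t$, observe $X_t$, and let $\hat X_i=X_t\mathbf 1[a_t=i]/p_i$.
> 4. Update
> $$p_{t+1}(i)=p_t(i)+\sum_j g_{ij}\,(\hat X_i-\hat X_j).\tag{1}$$

**Certified gaps.** When the intervals are correct and $\tilde\Delta_{ij}$ is positive, it is a lower bound on $\mu_i-\mu_j$. At most one of $\tilde\Delta_{ij}$ and $\tilde\Delta_{ji}$ is positive, so the weights are well defined. Arms with overlapping intervals exchange nothing. The interval of a neglected arm widens with time, so such an arm eventually stops losing probability.

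**Exchange weights.** The two terms of the minimum protect the two arms. The term $p_i$ keeps the relative fluctuations of the apparently better arm below the certified gap, so that its drift outweighs its variance. The term $x_tp_j$ limits the harm to the apparently worse arm if the certificate is false. Since $x_t\to\infty$, a correctly certified arm still loses its probability fast enough to preserve the leading constant.

**Lemma 3.1.** *Each $p_t$ is a probability vector with $p_{t+1}(i)\ge\frac56p_t(i)$. For every non-decreasing $f$,*
$$\mathbb E_t\sum_i f(\mu_i)\big(p_{t+1}(i)-p_t(i)\big)=\sum_{i<j}g_{ij}(\mu_i-\mu_j)\big(f(\mu_i)-f(\mu_j)\big)\ge0.\tag{2}$$
*In particular, Algorithm 1 is monotone.*

**Proof:** The weights are symmetric, so (1) preserves the total mass. The pulled arm loses nothing. Any other arm $i$ loses $g_{ia_t}X_t/p_{a_t}\le p_i/6$. The weights are $\mathcal F_{t-1}$-measurable and $\mathbb E_t\hat X_i=\mu_i$, so pairing the terms $(i,j)$ and $(j,i)$ gives (2). ∎

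Taking $f$ to be a threshold shows more: the probability of playing an optimal arm never decreases either.

## 4 Instance-dependent analysis

**Theorem 4.1.** *On every instance with a suboptimal arm, Algorithm 1 satisfies*
$$\limsup_{T\to\infty}\frac{\mathcal R_T}{\log T}\le\sum_{i:\Delta_i>0}\frac{\Delta_i}{\mathrm{kl}(\mu_i,\mu_*)},$$
*and $\mathcal R_T=O(K\log(KT)/\Delta_{\min})$ for every $T$.*

For Bernoulli rewards, no algorithm with sub-polynomial regret on all instances has a smaller constant, whether or not it is monotone (Lai and Robbins, 1985). The full proof is in Appendices B and C.

**Proof sketch:** The main danger for an incremental rule is that the optimal arm loses its probability through bad luck and then takes too long to recover. The following lemma rules this out. Write $\tilde\Delta_j=\tilde\Delta_{*j}$ and
$$Z=\sup_t\frac1{p_t(*)},\qquad D_t=\frac16\sum_jp_j\tilde\Delta_j^2\min\Big\{1,\frac{x_tp_j}{p_*}\Big\}.$$

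**Lemma 4.2.** $\ \mathbb E\sum_{t=1}^\infty D_t\le604K\ $ *and* $\ \mathbb EZ\le3500K$.

To prove it, we show that correct certificates push $1/p_t(*)$ down at rate $D_t/4$. Incorrect ones push it up by an amount whose expectation is summable over time.

**Regret before certification.** Suppose that the intervals are nearly correct but $\tilde\Delta_j$ is much smaller than $\Delta_j$. Then either $\mathrm{ucb}_j$ is close to $\mu_*$ or above it, or the interval of the optimal arm is wide. The first case gives the Lai–Robbins term. The second contributes $o(\log T)$, because $Z$ is integrable.

**Regret after certification.** Certified arms with $x_tp_j\ge p_*$ are charged to $\sum_tD_t$. For lighter arms we use monotonicity itself. It implies that the expected mass on suboptimal arms in round $t$ is at most $\mathcal R_t/(t\Delta_{\min})$, which bounds the mass that remains to be moved. Consequently these arms contribute only a multiple of $\sqrt{\mathcal R_T}$. ∎

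## 5 Worst-case analysis

**Theorem 5.1.** *For every instance and every $T$, Algorithm 1 satisfies*
$$\mathcal R_T=O\Big(\sqrt{KT\log\big(K(1+\log T)\big)}\Big).$$

**Proof sketch:** Each gap is at most the certified gap, plus two widths, plus the error of the intervals. By Lemma 4.2 and Cauchy–Schwarz, the certified gaps contribute $O(\sqrt{KT})$. The same lemma shows that the optimal arm waits $O(K)$ rounds in expectation between pulls. Hence the widths sum as they would under uniform sampling. See Appendix D. ∎

The iterated logarithm cannot be removed.

**Theorem 5.2.** *For every $K\ge2$ and every monotone algorithm, there are infinitely many $T$ for which some Bernoulli instance has*
$$\mathcal R_T\ge\tfrac1{80}\sqrt{KT\log\log T}.$$

**Proof sketch:** When all means are equal, monotonicity forces $p_t$ to be a martingale. So with constant probability, some fixed arm never exceeds probability $3/(2K)$. Among many disjoint time scales, there is one on which it is very unlikely to cross this level for the first time. On that scale the algorithm fails to react even if the arm is better by $\Theta(\sqrt{K\log\log T/T})$. See Appendix E. ∎

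**Corollary 5.3.** *For every $K\ge 2$, the smallest value of $\limsup_{T}\sup_{\text{instances}}\mathcal R_T/\sqrt{KT\log\log T}$ over monotone algorithms lies between two positive absolute constants.*

## 6 Discussion

We determined the asymptotic price of monotonicity in stochastic MAB. Since monotonicity gives $\mathbb E\Delta_{a_t}\le\mathcal R_t/t$, our bounds also control each individual round.

Some finer questions remain. Our worst-case bounds match once $\log\log T$ is of order $\log K$ or larger, and we do not know whether the $\log K$ is needed earlier. Our finite-time bound has $K/\Delta_{\min}$ where one would hope for $\sum_i1/\Delta_i$. Also, Theorem 5.2 uses the conditional form of Definition 2.1, and $O(\sqrt{KT})$ might be possible if only the learning curve must be non-decreasing.

The results do not extend to reinforcement learning, even under that weaker requirement (proof in Appendix E).

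**Proposition 6.1.** *Consider episodic MDPs with $H+1$ steps, two states per step, two actions, and unknown transitions and rewards. If an algorithm's expected return per episode is non-decreasing on all of them, then on one of them its regret is at least $T/8$ for every $T\le2^{H-1}$.*

## Appendix A: General Lemmas

**Lemma A.1 (maximal form of Hoeffding, 1963, Theorem 1).** *Let $\bar Y_n$ be the average of the first $n$ terms of an i.i.d. sequence in $[0,1]$ with mean $\mu$. For all real $m,c>0$,*
$$\Pr[\exists n\ge m:\ \mathrm{kl}(\bar Y_n,\mu)\ge c]\le2e^{-mc}.$$

This follows from Hoeffding's proof at sample size $\lceil m\rceil$, applied to each tail, with Markov's inequality replaced by Doob's inequality for the reverse submartingale $e^{\theta\bar Y_n}$.

**Lemma A.2 (consequence of Lenglart, 1977).** *Let $N$ be a square-integrable martingale started at zero, with predictable quadratic variation $\langle N\rangle$. Then $\mathbb E\max_{t\le T}|N_t|\le3\,\mathbb E\sqrt{\langle N\rangle_T}$.*

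**Lemma A.3.** *Let $A\ge e$, $\kappa\ge1$ and $w(m)=2\sqrt{\log(AT/m)/m}$. If $0\le\omega_m\le\kappa$ and $\sum_{m=1}^T\omega_m\le T$, then*
$$\sum_{m=1}^T\omega_mw(m)\le14\sqrt{\kappa T\log(A\kappa)}.$$

**Proof:** Let $m_0=T/\kappa$ and $\ell=\log(A\kappa)\ge1$. For $m>m_0$ we have $w(m)\le2\sqrt{\ell/m_0}$, so these terms contribute at most $2\sqrt{\kappa T\ell}$. For $m\le m_0$,
$$\log(AT/m)=\ell+\log(m_0/m)\le2\ell\sqrt{m_0/m}.$$
These terms therefore contribute at most $2\kappa\sqrt{2\ell}\,m_0^{1/4}\sum_{m\le m_0}m^{-3/4}\le8\sqrt{2\kappa T\ell}$. ∎

## Appendix B: The optimal arm keeps its probability

### B.1 Errors of the intervals

We realize the rewards of each arm as an i.i.d. sequence that is read in order. Let $\xi_t$ be the largest distance, over all arms $i$, from $\mu_i$ to the interval of arm $i$ in round $t$. Thus
$$\mathrm{lcb}_i\le\mu_i+\xi_t,\qquad\mathrm{ucb}_i\ge\mu_i-\xi_t.\tag{3}$$

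**Lemma B.1.** $\sum_{t\ge1}x_t^2\,\mathbb E\xi_t^2\le150K$. *In particular,* $\sum_{t\ge1}\mathbb E\xi_t^2\le150/K$.

**Proof:** We have $\xi_1=0$. Fix $t\ge2$ and an arm with mean $\mu$, and write $B=B_t$. For real $1\le m\le t$,
$$2<3\log 2\le\beta_t(m)\le B\le13L_t+3K\le10KL_t.$$

For $1\le n<t$, let $d_n$ be the distance from $\mu$ to the round-$t$ interval built from the first $n$ samples, whose average is $\bar Y_n$. Suppose $d_n>r\ge0$. The point at distance $r$ from $\mu$ in the direction of $\bar Y_n$ lies between the two and outside the interval. Since $|\partial_y\mathrm{kl}(q,y)|\ge4|y-q|$, integrating from that point to $\mu$ gives
$$\mathrm{kl}(\bar Y_n,\mu)\ge\beta_t(n)/n+2r^2.$$

Cover $[1,t)$ by $\lceil B\log t\rceil\le10KL_t^2$ slices of the form $[m,me^{1/B})$ with $1\le m<t$. For $n$ in such a slice,
$$\frac{\beta_t(n)}n\ge\frac{(\beta_t(m)-1/B)(1-1/B)}m\ge\frac{\beta_t(m)-2}m.$$
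By Lemma A.1, the maximum of $d_n$ over the slice exceeds $r$ with probability at most
$$2e^2\,\frac{m}{tx_t^3}\,e^{-2mr^2}.$$
Integrating with respect to $r^2$, its second moment is at most $e^2/(tx_t^3)$.

Summing over slices and arms gives $x_t^2\,\mathbb E\xi_t^2\le10e^2K/(tL_t^2)$. The first claim follows from $\sum_t1/(tL_t^2)\le2$, and the second from $x_t\ge K$. ∎

### B.2 Drift of the inverse probability

Define
$$z_t=\frac1{p_t(*)},\qquad v_j=\frac{g_{*j}}{p_*^2\,p_j},\qquad V_t=\sum_jp_jv_j^2.$$
Note that $D_t=\sum_jp_jv_j\tilde\Delta_j$. By Lemma 3.1, each $z_t$ is a bounded random variable.

**Lemma B.2.** *In every round,*
$$\mathbb E_tz_{t+1}-z_t\le-\tfrac14D_t+x_t^2\xi_t^2,\qquad V_t\le\tfrac16D_t+\tfrac19x_t^2\xi_t^2,\qquad\mathbb E_t(z_{t+1}-z_t)^2\le3z_tV_t.$$

**Proof:** Let $y=\sum_jp_jv_j$, so that $y^2\le V_t$. By (1),
$$z_{t+1}=\frac{z_t}{1+X_ty}\ \text{ if }a_t=*,\qquad z_{t+1}=\frac{z_t}{1-X_tv_jp_*}\ \text{ if }a_t=j\ne*,$$
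and $v_jp_*\le1/6$. The absolute change is at most $z_ty$ in the first case and $\frac65v_j$ in the second. Its second moment is therefore at most $z_ty^2+\frac{36}{25}V_t\le3z_tV_t$, which is the third claim.

Next use $\frac1{1+u}\le1-u+u^2$ for $u\ge0$, and $\frac1{1-u}\le1+u+2u^2$ for $0\le u\le\frac12$:
$$\mathbb E_tz_{t+1}-z_t\le-\mu_*y+y^2+\sum_jp_j(\mu_jv_j+2v_j^2)\le\sum_jp_j\,v_j(3v_j-\Delta_j).$$
There are two cases in which $v_j\ne0$.

*Case $\tilde\Delta_{*j}>0$.* Here $v_j\le\tilde\Delta_j/6$, and (3) gives $\Delta_j\ge\tilde\Delta_j-2\xi_t$. Hence
$$v_j(3v_j-\Delta_j)\le-\tfrac14v_j\tilde\Delta_j+v_j\big(2\xi_t-\tfrac14\tilde\Delta_j\big)\le-\tfrac14v_j\tilde\Delta_j+\xi_t^2,$$
where the last step uses $u(2\xi_t-u/4)\le4\xi_t^2$ for all $u$. Also $v_j^2\le v_j\tilde\Delta_j/6$.

*Case $\tilde\Delta_{j*}>0$.* Here $\tilde\Delta_j=0$, and (3) gives $\tilde\Delta_{j*}\le2\xi_t$. Hence $v_j\le\frac16\tilde\Delta_{j*}x_t\le x_t\xi_t/3$, and $v_j(3v_j-\Delta_j)\le x_t^2\xi_t^2/3$.

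Averaging over $j$ with weights $p_j$ gives the first two claims. ∎

**Lemma B.3 (restatement of Lemma 4.2).** $\mathbb E\sum_tD_t\le604K$ *and* $\mathbb EZ\le3500K$.

**Proof:** Sum the first inequality of Lemma B.2 over time, using $z_1=K$, $z_t\ge0$ and Lemma B.1. This gives $\mathbb E\sum_tD_t\le4\cdot151K$. The second inequality then gives $\mathbb E\sum_tV_t\le118K$.

Let $Z_T=\max_{t\le T}z_t$ and $N_t=\sum_{s<t}(z_{s+1}-\mathbb E_sz_{s+1})$. By Lemma B.2,
$$z_t\le K+\sum_sx_s^2\xi_s^2+N_t,\qquad\langle N\rangle_T\le3Z_T\sum_sV_s.$$
Lemma A.2 and Cauchy–Schwarz yield
$$\mathbb EZ_T\le151K+3\sqrt{354K\,\mathbb EZ_T}.$$
Since $\mathbb EZ_T$ is finite, it is at most $2\cdot151K+9\cdot354K\le3500K$. Monotone convergence completes the proof. ∎

### B.3 Waiting times

Let $\tau_n$ be the round of the $(n+1)$-st pull of arm $*$, or $\infty$ if there is none.

**Lemma B.4.** *For all $n\ge0$ and $s\ge1$,*
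$$\sum_{t\ge s}\Pr[n_*(t)=n]\le\mathbb E\big[Z\,\mathbf 1[\tau_n\ge s]\big]\le3500K.$$
*Moreover, $\mathbb E\tau_n\le3500K(n+1)$.*

**Proof:** Since $\mathbb E_t[z_t\mathbf 1[a_t=*]]=1$, we have $\Pr[n_*(t)=n]=\mathbb E[z_t\mathbf 1[\tau_n=t]]$. Sum over $t\ge s$ and apply Lemma B.3. The last claim follows because $\tau_n$ is the number of rounds with $n_*(t)\le n$. ∎

## Appendix C: Instance-dependent regret

### C.1 Regret Analysis

Fix $0<\eta\le1/8$ and write
$$Q=\frac K{\eta^2\Delta_{\min}},\qquad k_j(\eta)=\mathrm{kl}(\mu_j+\eta\Delta_j,\ \mu_*-3\eta\Delta_j).$$
Assign each pair $(t,j)$ with $\Delta_j>0$ to the first of the following classes whose condition holds:

1. $\xi_t>\eta\Delta_j$;
2. $\mathrm{width}_*>\eta\Delta_j$;
3. $\mathrm{ucb}_j\ge\mu_*-3\eta\Delta_j$;
4. $x_tp_j\ge p_*$;
5. $x_tp_j<p_*$.

Let $\mathcal R^{(c)}$ be the expected sum of $p_t(j)\Delta_j$ over pairs of class $c$ with $t\le T$. In classes 4 and 5, (3) gives $\mathrm{lcb}_*\ge\mu_*-\xi_t-\mathrm{width}_*\ge\mu_*-2\eta\Delta_j$, and so
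$$\tilde\Delta_j\ge\eta\Delta_j.\tag{4}$$

**Lemma C.1.** $\mathcal R^{(1)}+\mathcal R^{(4)}=O(Q)$.

**Proof:** In class 1 we have $\Delta_j\le\Delta_j^2/\Delta_{\min}\le\xi_t^2/(\eta^2\Delta_{\min})$, and Lemma B.1 applies. In class 4, (4) gives $\Delta_j\le\tilde\Delta_j^2/(\eta^2\Delta_{\min})$. So round $t$ contributes at most $6D_t/(\eta^2\Delta_{\min})$, and Lemma B.3 applies. ∎

**Lemma C.2.** $\mathcal R^{(2)}=O(QB_T)$. *For a fixed instance and fixed $\eta$, also $\mathcal R^{(2)}=o(\log T)$.*

**Proof:** Let $\delta=\eta\Delta_{\min}$. Round $t$ contributes at most $\min\{1,\mathrm{width}_*/\eta\}$, and contributes only if $\mathrm{width}_*>\delta$. Since $\mathrm{width}_*\le2\sqrt{B_t/(n_*+1)}$, this requires $n_*+1<4B_t/\delta^2$. By Lemma B.4,
$$\mathcal R^{(2)}\le\frac{3500K}\eta\sum_{1\le m\le4B_T/\delta^2}2\sqrt{B_T/m}=O(QB_T).$$

For the second claim, let $s_n$ be the first $t$ with $n+1<4B_t/\delta^2$. A round with $n_*(t)=n$ contributes only if $t\ge s_n$. Hence, again by Lemma B.4,
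$$\mathcal R^{(2)}\le\sum_{0\le n<4B_T/\delta^2}e_n,\qquad e_n=\mathbb E\big[Z\,\mathbf 1[\tau_n\ge s_n]\big].$$
Since $B_t/\log t\to1$, the sequence $s_n$ grows exponentially. Therefore $\Pr[\tau_n\ge s_n]\le3500K(n+1)/s_n\to0$. As $Z$ is integrable, $e_n\to0$, and the sum is $o(B_T)$. ∎

**Lemma C.3.** $\mathcal R^{(3)}\le\sum_{j:\Delta_j>0}\Delta_jB_T/k_j(\eta)+O(Q)$.

**Proof:** Arm $j$ contributes at most $\Delta_j$ times the expected number of its pulls made while $\mathrm{ucb}_j\ge\mu_*-3\eta\Delta_j$. Each value of $n_j$ occurs at most once among these pulls.

If $n_j\ge1$ and $\hat\mu_j\le\mu_j+\eta\Delta_j$ at such a pull, then
$$n_jk_j(\eta)\le n_j\,\mathrm{kl}(\hat\mu_j,\mathrm{ucb}_j)\le B_T.$$
So there are at most $B_T/k_j(\eta)$ pulls of this kind. By Hoeffding's inequality, the expected number of the others is at most
$$1+\sum_{n\ge1}e^{-2n\eta^2\Delta_j^2}\le1+\frac1{2\eta^2\Delta_j^2}.$$
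Multiply by $\Delta_j$ and sum over $j$. ∎

**Lemma C.4.** $\mathcal R^{(5)}\le\eta\mathcal R_T+O(Q)$.

**Proof:** Let $J_t$ be the set of arms of class 5 in round $t$. Let $r_t=\sum_{j\in J_t}p_j\Delta_j$ and $M_t=\sum_{j:\Delta_j>0}p_t(j)$. Apply (2) with $f(m)=\mathbf 1[m\ge\mu_*]$, then (4) and Cauchy–Schwarz:
$$M_t-\mathbb E_tM_{t+1}\ge\sum_{j\in J_t}g_{*j}\Delta_j\ge\frac\eta6x_tp_*\sum_{j\in J_t}p_j^2\Delta_j^2\ge\frac{\eta L_t^4}6\cdot\frac{r_t^2}{z_t}.$$

Fix $s=2^k\le T$. Summing over $t\in[s,2s)$ gives
$$\mathbb E\sum_{t=s}^{2s-1}\frac{r_t^2}{z_t}\le\frac{6\,\mathbb EM_s}{\eta L_s^4}.$$
Because $\mathbb EM_t$ is non-increasing, $s\,\mathbb EM_s\le\sum_{t\le s}\mathbb EM_t\le\mathcal R_T/\Delta_{\min}$. Also $\mathbb E\sum_{t=s}^{2s-1}z_t\le3500Ks$ by Lemma B.3. Cauchy–Schwarz now gives
$$\mathbb E\sum_{t=s}^{2s-1}r_t\le\frac1{L_s^2}\sqrt{\frac{21000K\,\mathcal R_T}{\eta\Delta_{\min}}}=\frac{\sqrt{21000\,Q\cdot\eta\mathcal R_T}}{L_s^2}.$$
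Since $\sum_{k\ge0}(1+k\log2)^{-2}<3$, the claim follows from the AM–GM inequality. ∎

### C.2 Conclusion

**Proof of Theorem 4.1:** By Lemmas C.1, C.3 and C.4,
$$(1-\eta)\mathcal R_T\le\sum_{j:\Delta_j>0}\frac{\Delta_jB_T}{k_j(\eta)}+\mathcal R^{(2)}+O(Q).$$
Divide by $\log T$ and let $T\to\infty$, using Lemma C.2 and $B_T/\log T\to1$. Then let $\eta\to0$. Since $k_j(\eta)\to\mathrm{kl}(\mu_j,\mu_*)$, which is infinite if $\mu_*=1$, this proves the first claim.

For the second claim take $\eta=1/8$. Then $k_j(\eta)\ge\Delta_j^2/2$ by Pinsker's inequality, $\mathcal R^{(2)}=O(QB_T)$, and $B_T=O(\log(KT))$. ∎

## Appendix D: Worst-case regret

**Proof of Theorem 5.1:** By (3), for every round and every arm $j$,
$$\Delta_j\le\mathrm{ucb}_*-\mathrm{lcb}_j+2\xi_t\le\tilde\Delta_j+\mathrm{width}_*+\mathrm{width}_j+2\xi_t.$$
Therefore
$$\mathcal R_T\le\mathbb E\sum_{t\le T}\Big(\sum_jp_j\tilde\Delta_j+2\xi_t+\mathrm{width}_*+\mathrm{width}_{a_t}\Big).$$

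*Certified gaps.* Since $x_t/p_*\ge K$, Cauchy–Schwarz gives
$$\Big(\sum_jp_j\tilde\Delta_j\Big)^2\le\Big(\sum_jp_j\tilde\Delta_j^2\min\{1,Kp_j\}\Big)\Big(\sum_j\max\{p_j,1/K\}\Big)\le12D_t.$$
By Lemma B.3, these terms contribute at most $\sqrt{12\cdot604\,KT}$.

*Errors.* By Lemma B.1, the terms $2\xi_t$ contribute at most $2\sqrt{150T/K}$.

*Widths.* Let $w$ be as in Lemma A.3, with $A=2x_T^3$. For $t\le T$ we have $\mathrm{width}_i\le w(n_i+1)$. Indeed, $n_i\ge(n_i+1)/2$ when $n_i\ge1$, and $w(1)\ge1$.

For each $m$, the expected number of rounds with $n_*(t)+1=m$ is at most $3500K$ by Lemma B.4. The number of rounds with $n_{a_t}(t)+1=m$ is at most $K$. In both cases the counts over $t\le T$ sum to $T$. Lemma A.3 with $\kappa=3500K$ thus bounds each of the two sums of widths by
$$14\sqrt{3500KT\log(7000K^4L_T^{12})}=O\Big(\sqrt{KT\log(KL_T)}\Big).\qquad∎$$

## Appendix E: Lower bounds

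**Proof of Theorem 5.2:** Choose an arm $i$ with $p_1(i)\le1/K$. For $|s|<1/2$, let $P^s$ be the law of the interaction when arm $i$ is Bernoulli$(1/2+s)$ and all other arms are Bernoulli$(1/2)$. All these laws give positive probability to the same finite histories.

*A martingale.* At any such history, monotonicity says that
$$s\big(\mathbb E^s_t\,p_{t+1}(i)-p_t(i)\big)\ge0\qquad\text{for all }|s|<1/2.$$
The bracket is affine in $s$, so it vanishes at $s=0$. Thus $p_t(i)$ is a nonnegative martingale under $P^0$. Let $b=3/(2K)\le3/4$, and define the stopping time
$$\tau=\min\{t\ge0:\ p_{t+1}(i)>b\}.$$
Doob's maximal inequality gives $P^0[\tau<\infty]\le2/3$.

*Choosing the horizon.* Let $n$ be a large integer. The $n$ events $\{n^{k-1}<\tau\le n^k\}$, for $k=2,\dots,n+1$, are disjoint. So one of them has $P^0$-probability at most $1/n$. For that $k$, set
$$T=n^k,\qquad S=T/n,\qquad s=\sqrt{\frac{K\log n}{12T}}.$$
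For large $n$ we have $s<1/2$.

*Change of measure.* Let $\Lambda_t$ be the likelihood ratio of $P^s$ to $P^0$ on $\mathcal F_t$. A pull of arm $i$ multiplies it by $1\pm2s$, and other pulls leave it unchanged. In rounds $t\le\tau$, arm $i$ is pulled with probability at most $b$. Hence
$$\mathbb E^0\Lambda_{t\wedge\tau}^2\le(1+4s^2b)^t\le n^{t/(2T)}.$$
By Cauchy–Schwarz,
$$P^s[\tau\le S]\le\tfrac23+\mathbb E^0|\Lambda_{S\wedge\tau}-1|\le\tfrac23+\sqrt{n^{1/(2n)}-1},$$
$$P^s[S<\tau\le T]\le\sqrt{n^{1/2}\cdot n^{-1}}=n^{-1/4}.$$
So $P^s[\tau>T]\ge1/4$ for large $n$.

On the event $\{\tau>T\}$, every round costs at least $s(1-b)\ge s/4$. Thus $\mathcal R_T\ge sT/16$ under $P^s$. Since $\log\log T\le\log((n+1)\log n)\le2\log n$,
$$\mathcal R_T\ge\frac1{16\sqrt{24}}\sqrt{KT\log\log T}\ge\frac1{80}\sqrt{KT\log\log T}.$$
As $T\ge n^2$ and $n$ is arbitrarily large, there are infinitely many such $T$. ∎

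**Proof of Proposition 6.1:** For $w\in\{0,1\}^H$ and $|s|<1/2$, consider the following MDP. An episode starts in the *open* state. At step $h\le H$ it stays open if the action is $w_h$, and otherwise becomes *closed* for the rest of the episode. The only reward comes at step $H+1$. It is Bernoulli$(1/2+s)$ in the open state and Bernoulli$(1/2)$ in the closed state.

Let $q_t(w,s)$ be the probability that episode $t$ ends open. This is a polynomial in $s$, and by assumption $s\,(q_{t+1}(w,s)-q_t(w,s))\ge0$ for all $|s|<1/2$. Hence $q_t(w,0)=q_1(w,0)$ for every $t$.

In the first episode, the algorithm's behavior while the state is open does not depend on $w$. So $\sum_wq_1(w,0)=1$, and some $w$ has $q_1(w,0)\le2^{-H}$.

For this $w$, the instances $s=0$ and $s=1/4$ behave identically until an episode ends open. Under $s=1/4$, the first $T\le2^{H-1}$ episodes therefore all end closed with probability at least $1-T2^{-H}\ge1/2$. The regret equals one quarter of the expected number of closed episodes, and so is at least $T/8$. ∎
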